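# A Concentration-Free Proof of Benign Overfitting in Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chae, Kim, and Kim recently studied a generator fitted by ridge regression to optimally paired latent and data samples. They showed that its expected risk vanishes under a Gaussian universality ansatz when the feature covariance has benign eigenvalues. Their proof, like the regression theory it extends, rests on concentration inequalities for random matrices. We give a short, self-contained proof that uses none. Rotating one column of the design onto a coordinate axis bounds the bias and lets us remove the large eigenvalues one at a time. One Gaussian integration by parts handles the small eigenvalues. The resulting finite-sample bound has explicit constants and a faster bias rate than theirs. It also covers the ridgeless estimator, which they left open.

## 1 Introduction

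A generative model that fits its training set exactly is commonly expected to generalize poorly. Linear regression behaves differently: under suitable conditions on the covariance spectrum, fitting noisy labels does almost no harm [1, 16]. Chae, Kim, and Kim [4] connected the two settings. They pair presampled latent vectors with the data by optimal transport and regress the data on the latent vectors. Their main theorem [4, Theorem 5.3] states that the expected risk of this generator tends to zero.

Their proof has several substantial ingredients. The bias is bounded by the covariance concentration theorem of Koltchinskii and Lounici [9]. The variance is bounded on a high-probability event, using the eigenvalue and norm concentration results of Bartlett et al. [1]. A separate estimate covers the complementary event, and it diverges as the ridge parameter tends to zero. Two more lemmas compare effective ranks with and without regularization.

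Other approaches to the underlying regression problem use the Gaussian minimax theorem [8], the Dvoretzky–Milman theorem [10], or uniform concentration of a dual norm [2]. Yet the theorem in question concerns only an expectation over a Gaussian matrix. This suggests a question:

> *Can that expectation be bounded directly, without locating the eigenvalues of any random matrix?*

We show that it can. Beyond linear algebra and basic properties of expectation, we use three facts: the symmetries of the Gaussian law, the value $\mathbb E[1/\chi^2_N]=1/(N-2)$, and Gaussian integration by parts. The argument has the following parts.

- In Sections 3.1 and 3.2, we split the risk into coordinates and compute each one after a rotation. This bounds the bias. It also bounds the variance in one coordinate by that of a problem with one fewer feature and one fewer sample.
- In Section 3.3, we bound the total variance along the small eigenvalues using a single identity.
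- In Section 3.4, an induction combines these estimates into a finite-sample bound. The theorem of [4] and its ridgeless extension follow.

Appendix A discusses earlier work and the origin of our tools. Appendix B contains the complete proof.

## 2 Background

### 2.1 Generative modeling as regression via optimal transport

We use the setting of [4], with the data dimension $m$ fixed.

**Assumption 2.1** ([4, Assumption 4.1])**.** The latent law $\xi$ and the target law $\nu$ are probability measures on $\mathbb R^m$ with finite second moments, and $\xi$ has a density.

Let $G^*$ be the optimal transport map from $\xi$ to $\nu$ for the quadratic cost [3]. Draw i.i.d. samples $z_1,\dots,z_n\sim\xi$ and $x_1,\dots,x_n\sim\nu$, and let $\tilde\pi$ be their optimal pairing. Define the residuals by
$$x_{\tilde\pi(j)}=G^*(z_j)+\epsilon_j .$$
Put $N=nm$, and stack the residuals into $\epsilon\in\mathbb R^N$. Its entries may be dependent. Since $\|\epsilon\|^2\le 2\sum_j\|x_j\|^2+2\sum_j\|G^*(z_j)\|^2$ and $G^*(z_j)\sim\nu$, we have
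$$\sigma^2:=\frac1n\,\mathbb E\|\epsilon\|^2\le 4\,\mathbb E_{x\sim\nu}\|x\|^2 .\tag{1}$$

### 2.2 Feature maps and the Gaussian universality ansatz

Generators have the form $\psi(\cdot)^\top\beta$ for a feature map $\psi:\mathbb R^m\to\mathbb R^{p\times m}$. Set $\Sigma=\mathbb E_{z\sim\xi}[\psi(z)\psi(z)^\top]$. As in [4, Section 5.2], the model is well specified, so $G^*=\psi(\cdot)^\top\beta^*$. Both $\Sigma$ and $\beta^*$ are treated as given, which means that we condition on the random feature weights. We allow $p=\infty$, with $\operatorname{tr}\Sigma<\infty$ and $\beta^*\in\ell^2$.

Stack the matrices $\psi(z_j)^\top$ into $\Psi\in\mathbb R^{N\times p}$. The ridge estimator and its population risk are
$$\hat\beta(\delta)=\Psi^\top(\Psi\Psi^\top+\delta I)^{-1}(\Psi\beta^*+\epsilon),\qquad \mathcal R(\hat\beta)=\|\hat\beta-\beta^*\|_\Sigma^2,$$
where $\|u\|_\Sigma^2=u^\top\Sigma u$. We write $\hat\beta(0)=\lim_{\delta\downarrow0}\hat\beta(\delta)$ for the minimum-norm least squares solution.

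The ansatz of [4], adapted from [14], replaces the values of the feature eigenfunctions by independent $\mathcal N(0,I/m)$ vectors. The columns of each $\psi(z_j)$ then become independent $\mathcal N(0,\Sigma/m)$ vectors. In terms of $\Psi$, it reads as follows.

**Assumption 2.2** ([4, Assumption 5.1 and Section E.2])**.** The expected risk equals its value in the surrogate model in which the rows of $\Psi$ are i.i.d. $\mathcal N(0,\Sigma/m)$ and $\Psi$ is independent of $\epsilon$.

The independence clause is the reading of the ansatz adopted in [4, Section E.2] and used in Lemma E.2 there. We work in the surrogate model from now on.

### 2.3 Benign eigenvalues

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$. The effective ranks of [1] are
$$r_k(\Sigma)=\frac{\sum_{i>k}\mu_i}{\mu_{k+1}},\qquad R_k(\Sigma)=\frac{(\sum_{i>k}\mu_i)^2}{\sum_{i>k}\mu_i^2}.$$
The objects $p$, $\Sigma$, and $\beta^*$ may vary with $n$. Fix $b>1$ and let $k^*=\min\{k\ge0:r_k(\Sigma)\ge bN\}$. As in [4, Lemma E.8], $\Sigma$ has *benign eigenvalues* if
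$$\frac{r_0(\Sigma)}{N}\to0,\qquad \frac{k^*}{N}\to0,\qquad \frac{N}{R_{k^*}(\Sigma)}\to0\qquad(n\to\infty).\tag{2}$$
Condition (2) does not fix the scale of the problem. We follow the convention, implicit in [4], that $\|\Sigma\|$ and $\|\beta^*\|$ stay bounded. Remark 3.6 gives the weaker condition that we actually use.

## 3 Benign Overfitting without Concentration Inequalities

In Sections 3.1–3.3, $p$ is finite and $\delta>0$. The matrix $\Psi$ has $N$ i.i.d. rows with law $\mathcal N(0,\Lambda)$, where $N\ge1$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)\succeq0$ are arbitrary. We will eventually take $\Lambda=\Sigma/m$ in an eigenbasis of $\Sigma$.

### 3.1 Splitting the risk into coordinates

For any matrix $Y$ with $p$ columns, define
$$W_Y=Y^\top(YY^\top+\delta I)^{-1},\qquad M_Y=I-W_YY=\delta(Y^\top Y+\delta I)^{-1}.$$
Then $0\preceq M_Y\preceq I$ and $YM_Y=\delta W_Y^\top$. With $e_i$ the standard basis vectors of $\mathbb R^p$, the coordinatewise bias and variance are
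$$b_i=\mathbb E\|M_\Psi e_i\|_\Lambda^2,\qquad v_i=\lambda_i\,\mathbb E\|W_\Psi^\top e_i\|^2 .$$
The total variance is $V_N(\Lambda)=\sum_i v_i=\mathbb E\operatorname{tr}(W_\Psi^\top\Lambda W_\Psi)$.

**Lemma 3.1.** *If $\epsilon$ is square integrable and independent of $\Psi$, then*
$$\mathbb E\|\hat\beta(\delta)-\beta^*\|_\Lambda^2=\sum_i b_i(\beta_i^*)^2+\frac{\mathbb E\|\epsilon\|^2}{N}\,V_N(\Lambda).$$

### 3.2 Trading a feature for a sample

After a rotation of the samples, feature $i$ appears in the first sample only. The other $N-1$ samples form a problem of the same kind without that feature. Let $\Lambda^{(i)}$ denote $\Lambda$ with $\lambda_i$ replaced by zero.

**Lemma 3.2.** *For $N\ge3$ and every $i$,*
$$v_i\le\frac{1+V_{N-1}(\Lambda^{(i)})}{N-2},\qquad b_i\le\frac{\delta+2\operatorname{tr}\Lambda}{4(N-2)}.$$

The first bound does not involve $\lambda_i$, so it lets us remove an eigenvalue of any size.

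### 3.3 The variance along the small eigenvalues

**Lemma 3.3.** *For a set $T$ of indices, let $\tau=\sum_{i\in T}\lambda_i$ and $Q=\sum_{i\in T}\lambda_i^2$. If $\tau^2>64NQ$, then*
$$\sum_{i\in T}v_i\le\frac{4NQ}{\tau^2}.$$

Nothing is assumed about the eigenvalues outside $T$. The lemma therefore continues to apply while we remove them.

### 3.4 Benign overfitting in generative models

We return to the setting of Section 2, with $N=nm$ and $p\le\infty$.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $N\ge3$, $0\le k\le N-2$, and $R_k(\Sigma)>64N$. Then, for every $\delta\ge0$,*
$$\mathbb E\,\mathcal R(\hat\beta(\delta))\le\frac{m\delta+2\operatorname{tr}\Sigma}{4(N-2)}\,\|\beta^*\|^2+\sigma^2\left[\Big(1+\frac{k}{N-k-1}\Big)\Big(1+\frac{4N}{R_k(\Sigma)}\Big)-1\right].\tag{3}$$

**Corollary 3.5.** *Let Assumptions 2.1 and 2.2 hold, and let $\Sigma$ have benign eigenvalues. Then $\mathbb E\,\mathcal R(\hat\beta(\delta))\to0$ as $n\to\infty$, for each fixed $\delta\ge0$.*

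For $\delta>0$, this is Theorem 5.3 of [4]. The case $\delta=0$ was left open in [4, Section E.2]. In that case the estimator interpolates almost surely in the surrogate model, because $\operatorname{rank}\Sigma\ge R_k(\Sigma)>N$.

*Remark 3.6.* The scale convention and the first limit in (2) are used only to obtain
$$(\delta+\operatorname{tr}\Sigma)\,\|\beta^*\|^2/n\to0 .$$
This holds whenever the bias bound in [4, (48)] tends to zero. Thus (3) also covers every sequence with growing $\|\Sigma\|$ or $\|\beta^*\|$ that their argument covers. Its bias term depends on $r_0(\Sigma)/n$, where theirs depends on the square root of this ratio.

## 4 Conclusion

The benign overfitting theorem of [4] follows from one rotation, one integration by parts, and an induction. No exceptional event is introduced, and the bound remains valid as the ridge parameter tends to zero. The proof relies on the Gaussian surrogate that the theorem assumes. It does not justify the ansatz, and it does not recover the sub-Gaussian, high-probability results of [1, 16].

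## A Further Related Work

### A.1 Short analyses of ridge regression

The closest work in spirit is that of Mourtada and Rosasco [12], who bound the expected ridge risk using exchangeability and operator convexity. They assume that the features have norm at most some $\rho$, and in our normalization their bound carries powers of $1+\rho^2/\delta$. It does not capture the regularization supplied by the small eigenvalues, and it can diverge along benign sequences with growing $\operatorname{tr}\Sigma$.

Zhou et al. [17, Theorem 2] prove the bound $(1-k/N)^{-2}(1-N/R_k)^{-1}$, for $k<N<R_k$, on a closed-form approximation of $1+V_N$. Our inequality (9) has a similar shape and holds for the exact expectation.

Koehler et al. [8] give a conceptually simple route for Gaussian data, combining uniform convergence with a norm bound. That route rests on the Gaussian minimax theorem and Gaussian concentration. It yields convergence in probability, so convergence of the expected risk requires a further argument.

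### A.2 Origin of the tools

The effective ranks, the split into large and small eigenvalues, and the column-by-column treatment of the variance come from Bartlett et al. [1]. Lee and Lee [11] observed that, for a rotation-invariant design, dependent noise enters the variance only through its total second moment. Lemma 3.1 reproves this.

Rotating a Gaussian vector onto an axis is a classical device in Wishart theory [13, Chapter 3]. Diagonalizing an expectation by sign symmetry is standard in the study of Gaussian projections [5, 6]. Our use of exchangeable rows follows [12]. Gaussian integration by parts is Stein's lemma [15], and its use for inverse Wishart moments goes back to Stein and Haff [7].

We have not seen the recursion of Lemma 3.2, or this combination of the tools, in earlier proofs of benign overfitting.

## B Missing Details for Section 3

Let $f_1$ be the first standard basis vector of $\mathbb R^N$. Write $c_i=\Psi e_i$ for the columns of $\Psi$, which are independent with $c_i\sim\mathcal N(0,\lambda_iI_N)$. Put $H=(\Psi\Psi^\top+\delta I)^{-1}$, so that $W_\Psi^\top e_i=Hc_i$. For $\delta>0$, the matrices $H$, $W_Y$, and $M_Y$ are uniformly bounded, which ensures the integrability needed below.

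### B.1 Proof of Lemma 3.1

We have $\hat\beta(\delta)-\beta^*=-M_\Psi\beta^*+W_\Psi\epsilon$.

Changing the sign of a column of $\Psi$ preserves its law and negates the off-diagonal entries of $M_\Psi\Lambda M_\Psi$ in the corresponding row and column. Hence $\mathbb E[M_\Psi\Lambda M_\Psi]=\operatorname{diag}(b_1,\dots,b_p)$.

For orthogonal $O$, replacing $\Psi$ by $O\Psi$ preserves its law, fixes $M_\Psi$, and sends $W_\Psi$ to $W_\Psi O^\top$. Taking $O=-I$ gives $\mathbb E[M_\Psi\Lambda W_\Psi]=0$. Taking all $O$ shows that $\mathbb E[W_\Psi^\top\Lambda W_\Psi]$ is a multiple of the identity, so it equals $(V_N(\Lambda)/N)I$. Expanding the square and using the independence of $\epsilon$ gives the claim. ∎

### B.2 Proof of Lemma 3.2

If $\lambda_i=0$, then $b_i=v_i=0$, so assume $\lambda_i>0$. Write $\Lambda'=\Lambda^{(i)}$, and let $\Psi'$ be $\Psi$ with column $i$ set to zero.

**The rotation.** Multiply $\Psi$ on the left by an orthogonal matrix that depends only on $c_i$ and sends $c_i$ to $\|c_i\|f_1$. This preserves $M_\Psi$, the norm $\|W_\Psi^\top e_i\|$, and the conditional law of $\Psi'$ given $c_i$. We may therefore assume that
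$$\Psi=\Psi'+\sqrt a\,f_1e_i^\top,\qquad \Psi'=\begin{bmatrix}y^\top\\ Y\end{bmatrix}.$$
Here $a$, $y$, and $Y$ are independent, the rows of $\Psi'$ are i.i.d. $\mathcal N(0,\Lambda')$, and $a/\lambda_i\sim\chi_N^2$. In particular, $\mathbb E[\lambda_i/a]=1/(N-2)$.

Set
$$s=\delta+y^\top M_Yy,\qquad u=\begin{bmatrix}1\\-W_Y^\top y\end{bmatrix}.$$
Since $Ye_i=0$, we have $M_Ye_i=e_i$, so $(M_Yy)_i=y_i=0$. Using also $YM_Y=\delta W_Y^\top$, direct multiplication gives
$$\Psi^\top u=\sqrt a\,e_i+M_Yy,\qquad(\Psi\Psi^\top+\delta I)u=(a+s)f_1 .$$
Thus $Hf_1=u/(a+s)$, and
$$W_\Psi^\top e_i=\frac{\sqrt a\,u}{a+s},\qquad M_\Psi e_i=\frac{s\,e_i-\sqrt a\,M_Yy}{a+s},\qquad W_{\Psi'}f_1=\frac{M_Yy}{s}.\tag{4}$$
The last identity is the same computation with $a=0$.

**Upper bound on the variance.** By (4) and independence,
$$v_i\le\mathbb E\Big[\frac{\lambda_i}{a}\Big]\,\mathbb E\big[1+\|W_Y^\top y\|^2\big]=\frac{1+V_{N-1}(\Lambda')}{N-2}.$$

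**Upper bound on the bias.** By (4), the inequality $(a+s)^2\ge4as$, and $\mathbb E s\le\delta+\operatorname{tr}\Lambda$,
$$b_i=\mathbb E\,\frac{\lambda_is^2+a\|M_Yy\|_{\Lambda'}^2}{(a+s)^2}\le\frac{\delta+\operatorname{tr}\Lambda}{4(N-2)}+\frac14\,\mathbb E\,\frac{\|M_Yy\|_{\Lambda'}^2}{s}.$$
It remains to show that
$$\mathbb E\,\frac{\|M_Yy\|_{\Lambda'}^2}{s}\le\mathbb E\,\frac{y^\top\Lambda'M_Yy}{s}\le\frac{\operatorname{tr}\Lambda}{N}.\tag{5}$$

For the first inequality, condition on $Y$ and write $y=\Lambda'^{1/2}g$ with $g$ standard Gaussian. Put $S=\Lambda'^{1/2}M_Y\Lambda'^{1/2}$, so that $0\preceq S\preceq\Lambda'$ and $s=\delta+g^\top Sg$. In an eigenbasis of $S$, sign symmetry shows that $P=\mathbb E_g[Sgg^\top/s]$ is diagonal with nonnegative entries. The conditional difference between the two sides is therefore
$$\mathbb E_g\,\frac{g^\top(\Lambda'-S)Sg}{s}=\operatorname{tr}\big((\Lambda'-S)P\big)\ge0 .$$

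For the second inequality, (4) identifies $y^\top\Lambda'M_Yy/s$ as the first diagonal entry of $\Psi'\Lambda'W_{\Psi'}$. The rows of $\Psi'$ are exchangeable, so all $N$ diagonal entries have the same mean. Their sum is $\operatorname{tr}(\Lambda'(I-M_{\Psi'}))\le\operatorname{tr}\Lambda$. This proves (5). ∎

### B.3 Proof of Lemma 3.3

If $c\sim\mathcal N(0,\lambda I_N)$, and $F:\mathbb R^N\to\mathbb R^N$ is smooth with $F$ and its first derivatives polynomially bounded, integration by parts gives $\mathbb E[c^\top F(c)]=\lambda\,\mathbb E[\operatorname{div}F(c)]$. We apply this to $F(c_i)=H^2c_i$, with the other columns fixed.

The derivative of $H$ with respect to $c_i$ in direction $h$ is $-H(hc_i^\top+c_ih^\top)H$. Hence that of $F$ is
$$H^2h-(c_i^\top H^2c_i)Hh-(c_i^\top Hc_i)H^2h-(h^\top H^2c_i)Hc_i-(h^\top Hc_i)H^2c_i .$$
Put $t=\operatorname{tr}(H^2)$ and $D=tH+(\operatorname{tr}H)H^2+2H^3\succeq0$. Taking the trace of this linear map of $h$ gives $\operatorname{div}F=t-c_i^\top Dc_i$. Therefore
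$$\mathbb E\|Hc_i\|^2+\lambda_i\,\mathbb E[c_i^\top Dc_i]=\lambda_i\,\mathbb E t.\tag{6}$$

We use (6) twice. First, dropping its second term gives
$$\sum_{i\in T}v_i\le Q\,\mathbb E t.\tag{7}$$

Second, we sum (6) over $T$ to bound $\mathbb E t$. The matrices $D$, $H$, and $\Psi\Psi^\top$ commute, with $0\preceq\Psi\Psi^\top\preceq H^{-1}$ and $\operatorname{tr}H\le\sqrt{Nt}$. Consequently,
$$\sum_{i\in T}\|Hc_i\|^2\le\operatorname{tr}(H^2\Psi\Psi^\top)\le\sqrt{Nt},$$
$$\|\Psi^\top D\Psi\|_F\le\|H^{-1}D\|_F\le t\sqrt N+(\operatorname{tr}H)\sqrt t+2t\le4\sqrt N\,t .$$
The numbers $c_i^\top Dc_i$ are the diagonal entries of $\Psi^\top D\Psi$, so Cauchy–Schwarz gives $\sum_{i\in T}\lambda_i\,c_i^\top Dc_i\le4\sqrt{NQ}\,t$. Summing (6) and applying Jensen's inequality now yields
$$\tau\,\mathbb E t\le\sqrt{N\,\mathbb E t}+4\sqrt{NQ}\;\mathbb E t.\tag{8}$$
Since $4\sqrt{NQ}<\tau/2$ and $\mathbb E t<\infty$, we obtain $\mathbb E t\le4N/\tau^2$. Substituting into (7) proves the lemma. ∎

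### B.4 Proof of Theorem 3.4

First let $p<\infty$ and $\delta>0$. Work in an eigenbasis of $\Sigma$ and set
$$\Lambda=\Sigma/m,\qquad L=N-k\ge2,\qquad \eta=4N/R_k(\Sigma).$$
For $A\subseteq\{1,\dots,k\}$, let $\Lambda_A$ be $\Lambda$ with the entries indexed by $\{1,\dots,k\}\setminus A$ set to zero. We claim that, with $j=|A|$,
$$1+V_{L+j}(\Lambda_A)\le(1+\eta)\,\frac{L+j-1}{L-1}.\tag{9}$$

Since $L+j\le N$, Lemma 3.3 shows that the indices $i>k$ contribute at most $\eta$ to $V_{L+j}(\Lambda_A)$. This proves (9) for $j=0$. For $j\ge1$, Lemma 3.2 and the induction hypothesis give
$$1+V_{L+j}(\Lambda_A)\le1+\eta+\sum_{i\in A}\frac{1+V_{L+j-1}(\Lambda_{A\setminus\{i\}})}{L+j-2}\le(1+\eta)\Big(1+\frac{j}{L-1}\Big),$$
which is (9).

Now insert (9) with $j=k$, together with the bound on $b_i$, into Lemma 3.1. Because $\mathcal R(\hat\beta)=m\|\hat\beta-\beta^*\|_\Lambda^2$ and $m\,\mathbb E\|\epsilon\|^2/N=\sigma^2$, the result is (3).

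If $p=\infty$, apply the finite-dimensional bound to the first $q$ coordinates of $\Psi$, $\Sigma$, and $\beta^*$, with the same $\epsilon$. As $q\to\infty$, the truncated designs converge almost surely in Hilbert–Schmidt norm, so the estimators converge in norm. The right-hand side of (3) converges, and the strict inequality $R_k>64N$ holds for all large $q$. Fatou's lemma gives (3). A second application of Fatou's lemma, as $\delta\downarrow0$, gives the case $\delta=0$. ∎

### B.5 Proof of Corollary 3.5

By (2), Theorem 3.4 applies with $k=k^*$ for all large $n$. The first term of (3) tends to zero because $\operatorname{tr}\Sigma=\|\Sigma\|\,r_0(\Sigma)=o(N)$ and $\|\beta^*\|$ is bounded. The bracket in (3) tends to zero by (2), and $\sigma^2$ is bounded by (1). ∎
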